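# A square-root law for distributed optimization with asynchronously held sampled-data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex distributed optimization over a strongly connected digraph. Each agent refreshes its held samples on its own clock, delays may depend on the link, and samples carry no time stamps. We consider linear time-invariant protocols of any order that act coordinatewise and transmit only the decision variable. Let $h$ be the maximal sampling interval plus the maximal delay. For each fixed digraph and small $s$, the least worst-case error, discounted at rate $s$, is $\sqrt{\chi hs}$ up to factors depending only on the condition number. The graph constant $\chi$ is defined by signed Laplacians. For bidirectional graphs it equals the mean distance up to a logarithmic factor. We also prove a lower bound of order $\sqrt{hs}$ for linear time-invariant protocols with arbitrary messages of limited total length.

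*Keywords:* Distributed optimization; Sampled-data; Asynchronous sampling; Lower bound; Signed Laplacian

## 1. Introduction

In distributed optimization, agents minimize a sum of private costs by communicating with their neighbors. Decentralized gradient descent [1] transmits only the decision variable, but a constant step leaves a bias [2]. Integral feedback removes the bias, either with a second transmitted vector [3] or without one [4]. The second design relies on the conservation of a sum of auxiliary variables.

Sampling and delay can disturb this conservation. Yan, Yu and Xia [5] gave a delayed sampled-data version of [4] and conditions for its exact convergence under synchronous and asynchronous sampling. Their asynchronous protocol [5, Eq. (33)] holds the data of each agent on that agent's own intervals. The system they analyze [5, Eq. (35)] has an additional property: at each time, a sender and all its receivers hold the same sample. We ask how much of the result survives without this property, even if the whole protocol is redesigned.

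Some related limitations are known. In the linear time-invariant class of [6], a single state vector per agent cannot give exact convergence. A qualitative trade-off between self-healing and internal stability for methods with one transmitted vector is described in [7]. That work also shows by simulation that holding old packets causes a bias, and proposes a remedy in which receivers detect the losses. The lower bounds for strongly convex optimization in networks [8,9] grow like $\log(1/\varepsilon)$ in the accuracy $\varepsilon$. We know of no earlier bound that quantifies the cost of inconsistent held data for protocols of arbitrary order.

Our results concern linear time-invariant protocols without time stamps, under link-dependent delays. The contributions are as follows.

1. For coordinatewise protocols that transmit the decision variable, we determine the optimal discounted error on every strongly connected digraph, for small discount rates and up to factors depending only on the condition number (Theorems 1 and 2). With bounded overshoot, a small accuracy $\varepsilon$ requires time of order at least $\chi h/\varepsilon$.
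2. We estimate $\chi$ by the mean distance (Theorem 3). On a path with $N$ agents, the optimal protocols improve the error of Laplacian protocols with nonnegative weights, including that of [5], by a factor of order $\sqrt N$ for fixed condition number.
3. We show that the exponent $1/2$ persists for arbitrary messages of limited length (Theorem 4). On a directed cycle, the limit is almost two vectors per agent.

Several tools come from earlier work. The construction uses decentralized stabilization [10] and a momentum term in the spirit of [11]. Negative averaging weights appear in [12], and the optimization of a Laplacian under a weight budget appears in [13]. The distance bound is a multicommodity flow argument, as in [14]. The gluing step in Theorem 4 follows the crossing arguments used for message spaces in [15].

Section 2 formulates the problem, Section 3 proves the results, Section 4 gives examples, and Section 5 concludes.

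*Notations:* $\mathbf 1$ is the all-ones vector and $J=\mathbf 1\mathbf 1^T/N$. Vectors in $\mathbb R^m$ carry the Euclidean norm. For $x=\mathrm{col}(x_1,\dots,x_N)$, we put $\|x\|=\max_i\|x_i\|$ and $\bar x=\frac1N\sum_ix_i$. An $N\times N$ matrix $M$ is identified with $M\otimes I_m$. Its norm $\|M\|$ is the largest absolute row sum, and $M^\dagger$ is its Moore–Penrose inverse.

## 2. Preliminaries and problem statement

### 2.1. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected digraph without loops on $N\ge2$ agents. Agent $i$ hears the agents in $\mathcal N_i=\{j:(j,i)\in\mathcal E\}$. The graph is *bidirectional* if the reverse of every edge is an edge.

A real matrix $L$ is *supported on* $\mathcal G$ if $L_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$. Let $\mathcal L$ be the set of such matrices with
$$L\mathbf 1=0,\qquad \mathbf 1^TL=0,\qquad \operatorname{rank}L=N-1 .$$
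No signs are prescribed. The set is nonempty, since a sum of directed cycles covering all edges gives positive balanced weights. Each $L\in\mathcal L$ satisfies $LL^\dagger=L^\dagger L=I-J$. Define
$$
w(L)=\frac1N\sum_{i\ne j}|L_{ij}|,\qquad \chi=\inf_{L\in\mathcal L}w(L)\,\|L^\dagger\|. \tag{1}
$$
Theorem 3, whose proof is independent of the other results, shows that $\chi>0$.

A rational transfer matrix is *stable* if it is proper and its poles lie in the open left half-plane. Its norm is its gain on bounded signals. If $M$ is stable and $\|M\|<1$, then $(I-M)^{-1}$ is stable and has norm at most $1/(1-\|M\|)$.

**Lemma 1** [10]**.** *Consider $\dot y=Ay+\sum_iB_iv_i$, $r_i=C_iy$. Suppose that no complex number is an eigenvalue of $A+\sum_iB_iK_iC_i$ for all real matrices $K_i$. Then there are finite-dimensional linear time-invariant compensators, one from each $r_i$ to $v_i$, that make the closed-loop matrix Hurwitz.*

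### 2.2. Problem statement

The agents seek the minimizer $x^*\in\mathbb R^m$ of $\sum_if_i$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has a $\rho$-Lipschitz gradient. Moreover, $\|x^*\|\le1$ and $\|\nabla f_i(x^*)\|\le\mu$.

The last two conditions only fix the unit of length. We write $\kappa=\rho/\mu$.

**Assumption 2.** Constants $0<\tau<T_{\min}\le T_{\max}$ are given. Agent $j$ samples its message $z_j\in\mathbb R^{q_j}$ at instants $t_k^j$, where $0\le t_0^j\le T_{\max}$ and $T_{\min}\le t_{k+1}^j-t_k^j\le T_{\max}$. The sample reaches an out-neighbor $i$ after a delay $\tau_k^{ij}\in[0,\tau]$. At time $t_k^i+\tau_k^i$, where $\tau_k^i\in[0,\tau]$, agent $i$ loads $z_i(t_k^i)$ and the latest sample received from each $j\in\mathcal N_i$. It holds these values until its next loading time. Missing samples are zero.

A choice of all instants and delays is a *schedule*. Let $\hat z_{ij}(t)$ be the value of $z_j$ held by agent $i$, and put $h=T_{\max}+\tau$. A sample has age at most $h$ when loaded and is held for at most $h$. Thus all held data have age at most $2h$, and no sample is missing after time $2h$.

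A *protocol* is a system
$$
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_i\nabla f_i(x_i)+\sum_{j\in\mathcal N_i\cup\{i\}}E_{ij}\hat z_{ij}(t),\qquad \xi_i(0)=0,\\
x_i&=C_i\xi_i,\qquad z_i=D_i\xi_i .
\end{aligned} \tag{2}
$$
The dimensions and constant matrices are arbitrary. They may differ between agents and may depend on everything except the costs and the schedule. In a *state protocol*, $z_i=x_i$ and every matrix has the form $M\otimes I_m$. The protocols of [5], started from zero, are state protocols.

Let $\operatorname{err}(t)$ be the supremum of $\max_i\|x_i(t)-x^*\|$ over the costs and schedules in Assumptions 1 and 2. The *discounted error* is
$$
\Phi(s)=s\int_0^\infty e^{-st}\operatorname{err}(t)\,dt,\qquad s>0. \tag{3}
$$

**Remark 1.** The quantity $\Phi(s)$ averages the error guarantee over a horizon of about $1/s$. Uniform exponential convergence would give $\Phi(s)=O(s)$. Our lower bounds allow the protocol to be tuned to $s$.

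## 3. Main results

### 3.1. Lower bound for state protocols

We first replace a protocol by a static network with uncertain link gains.

**Lemma 2.** *Fix a protocol and $s>0$ with $\Phi(s)<\infty$. Put $\delta=1-e^{-sT_{\max}}$ and $\varepsilon=e^{sT_{\max}}\Phi(s)$. There are real matrices $F_i,G_i,K_{ij},P_{ij}$ such that, for almost every $\zeta\in[1-\delta,1]^{\mathcal E}$, the equations*
$$
z_i=F_ic_i+\sum_{j\in\mathcal N_i}\zeta_{ij}K_{ij}z_j,\qquad
x_i=G_ic_i+\sum_{j\in\mathcal N_i}\zeta_{ij}P_{ij}z_j \tag{4}
$$
*have a unique solution $z=Z(\zeta)c$, $x=H(\zeta)c$ for every $c\in\mathbb R^{Nm}$, and*
$$
\|(H(\zeta)-J)c\|\le\varepsilon\max\{\|Jc\|,\|(I-J)c\|\}. \tag{5}
$$
*For a state protocol, $F_i=G_i$ and $K_{ij}=P_{ij}$ are multiples of $I_m$.*

**Proof.** Let $T=T_{\max}$ and $\lambda_0=e^{-sT}$. Averaging over $t_0\in[0,T]$ gives a phase $t_0$ with
$$\sum_{k\ge0}\lambda_0^k\operatorname{err}(t_0+kT)\le\frac{\Phi(s)}{sT\lambda_0}.$$
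Since $1-\lambda_0<sT$, every $\lambda<\lambda_0$ close enough to $\lambda_0$ satisfies
$$
(1-\lambda)\sum_{k\ge0}\lambda^k\operatorname{err}(t_0+kT)\le\varepsilon. \tag{6}
$$

Take $f_i(x)=\frac\mu2\|x-c_i\|^2$, so that $x^*=\bar c$. Assumption 1 holds when the maximum in (5) is at most one.

Let all agents sample at $t_0+kT$ and load at $t_0+kT+\tau/2$. Independently for all links and all $k$, let $\tau_k^{ij}=\tau$ with probability $p_{ij}$, and $\tau_k^{ij}=0$ otherwise. Write $z_j[k]=z_j(t_0+kT)$ and $z_j[-1]=0$. The $k$th loaded value $\hat z_{ij}[k]$ is either $z_j[k-1]$ or $z_j[k]$, and the choice is independent of both. Hence
$$\mathbb E\hat z_{ij}[k]=(1-p_{ij})\mathbb Ez_j[k]+p_{ij}\mathbb Ez_j[k-1].$$

Integrating (2) expresses $\xi_i[k+1]$ linearly, with constant coefficients, in $\xi_i[k]$, $c_i$, $\hat z_{ij}[k]$ and $\hat z_{ij}[k-1]$. Also $\xi_i[0]$ is linear in $c_i$. Apply the transform $y\mapsto(1-\lambda)\sum_k\lambda^k\mathbb Ey[k]$ for small $\lambda$, and eliminate $\xi_i$. This gives (4) with
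$$\zeta_{ij}=1-p_{ij}(1-\lambda).$$
The matrices are rational in $\lambda$, analytic at zero and independent of $p$, and $K_{ij}$ vanishes at $\lambda=0$.

The determinant of the equations for $z$ therefore equals one at $\lambda=0$. For all but finitely many $\lambda$, the matrices are finite and this determinant is a nonzero polynomial in $p$. Fix such a $\lambda<\lambda_0$ satisfying (6).

The series for $x$ converges in the disc of radius $\lambda_0$. By analytic continuation, its value at $\lambda$ is $H(\zeta)c$ whenever the determinant is nonzero. Every realization of the schedule is admissible, so (6) and homogeneity give (5). Finally, as $p$ varies, $\zeta$ covers $[\lambda,1]^{\mathcal E}\supset[1-\delta,1]^{\mathcal E}$. □

Small disagreement requires strong coupling in (4), while strong coupling makes the consensus value sensitive to $\zeta$. The next theorem compares these effects.

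**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is $s_0>0$, depending only on $\mathcal G$, such that every state protocol satisfies*
$$
\Phi(s)\ge\tfrac15\sqrt{\chi hs}\qquad\text{for }0<hs\le s_0. \tag{7}
$$

**Proof.** Suppose (7) fails, and apply Lemma 2 to one coordinate. Then $\varepsilon$ is arbitrarily small if $s_0$ is small. Constants in $O(\cdot)$ depend only on $\mathcal G$. By (5),
$$
\|H\mathbf 1-\mathbf 1\|\le\varepsilon,\qquad\|H(I-J)\|\le2\varepsilon,\qquad\|H-J\|\le2\varepsilon. \tag{8}
$$
No column of $H$ vanishes, so every $F_i$ is nonzero. Hence $W(\zeta)=H(\zeta)^{-1}$ is supported on $\mathcal G$. Its diagonal is constant, and its other entries are $\zeta_{ij}W_{ij}$, where $W_{ij}=-K_{ij}/F_i$.

The inequality $\|W(\zeta)x\|\ge\|x\|/2$ extends by continuity to the whole cube. Thus $H=W^{-1}$ exists and satisfies (8) on the whole cube.

Choose opposite vertices $\zeta,\zeta'$ with $(\zeta'_{ij}-\zeta_{ij})W_{ij}=\delta|W_{ij}|$. The entries of $\mathbf 1^TH(\zeta)$ and $H(\zeta')\mathbf 1$ are $1+O(\varepsilon)$. Therefore
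$$
\begin{aligned}
2N\varepsilon&\ge\mathbf 1^T\big(H(\zeta)-H(\zeta')\big)\mathbf 1\\
&=\mathbf 1^TH(\zeta)\big(W(\zeta')-W(\zeta)\big)H(\zeta')\mathbf 1
\ge(1-O(\varepsilon))\,\delta\sum_{i\ne j}|W_{ij}|.
\end{aligned} \tag{9}
$$

Now set all $\zeta_{ij}=1$, and put
$$v=H\mathbf 1,\qquad g=H^T\mathbf 1,\qquad L_0=\operatorname{diag}(g)\,W\operatorname{diag}(v).$$
Then $L_0\mathbf 1=g$ and $L_0^T\mathbf 1=v$ are $O(1)$. On the matrices supported on $\mathcal G$, the linear map $M\mapsto(M\mathbf 1,M^T\mathbf 1)$ has a bounded right inverse on its range. Hence there is a matrix $L$ supported on $\mathcal G$, with zero row and column sums, such that $\|L-L_0\|=O(1)$. By (9),
$$
w(L)\le(2+O(\varepsilon))\,\varepsilon/\delta+O(1). \tag{10}
$$

Let $X=\operatorname{diag}(v)^{-1}H(I-J)$. Then $\|X\|\le(2+O(\varepsilon))\varepsilon$ and
$$LX=\operatorname{diag}(g)(I-J)+(L-L_0)X=I-J+O(\varepsilon).$$
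So $L$ has rank $N-1$ and belongs to $\mathcal L$. Multiplying by $L^\dagger$ gives $(I-J)X=L^\dagger(I+O(\varepsilon))$. Since $\|I-J\|\le2$, we obtain $\|L^\dagger\|\le(4+O(\varepsilon))\varepsilon$. With (10), this yields
$$\chi\le w(L)\|L^\dagger\|\le(8+O(\varepsilon))\,\varepsilon^2/\delta+O(\varepsilon).$$

As $hs\to0$, we have $\delta\ge(1-o(1))hs/2$, because $T_{\max}>h/2$. The failure of (7) gives $\varepsilon^2\le(1+o(1))\chi hs/25$. Thus $\chi\le\frac{16}{25}\chi+o(1)$, a contradiction for small $s_0$. □

**Corollary 1.** *Suppose a state protocol satisfies $\operatorname{err}(t)\le M$ for all $t$, and $\operatorname{err}(t)\le\varepsilon$ for $t\ge t_\varepsilon$. If $0<\varepsilon\le\sqrt{\chi s_0}/10$, then*
$$t_\varepsilon\ge\frac{\chi h}{100M\varepsilon}.$$

**Proof.** We have $\Phi(s)\le\varepsilon+Mst_\varepsilon$. Apply (7) with $s=100\varepsilon^2/(\chi h)$. □

### 3.2. A matching protocol

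For $L\in\mathcal L$, we use the state protocol
$$
x_i=\psi_i\,r_i,\qquad r_i=-L_{ii}x_i-\sum_{j\in\mathcal N_i}L_{ij}\hat z_{ij}-\gamma\nabla f_i(x_i), \tag{11}
$$
where $\psi_i$ is a strictly proper scalar filter and $\gamma>0$. Since $L$ may be indefinite, plain integrators need not stabilize the network. The following lemma supplies the filters. In it, $s$ is the Laplace variable and $\varphi_\omega(s)=\omega/(s+\omega)$.

**Lemma 3.** *Let $L\in\mathcal L$ and $b,\iota>0$. After replacing $L$ by $-L$ if necessary, there are strictly proper real rational $\psi_i$ with the following property. In the system $x_i=\psi_ir_i$, $r=-Lx+u$, the transfer matrices $V$ from $u$ to $\dot x$ and $Y$ from $u$ to $(I-J)x$ are stable, and for some $\omega'>0$,*
$$
V(0)=J/b,\qquad Y(0)(I-J)=L^\dagger,\qquad\|V-\varphi_{\omega'}J/b\|\le\iota. \tag{12}
$$

**Proof.** Put $\dot x=v$ and $y=(I-J)x$. On $\mathbf 1^\perp$, consider $\dot y=(I-J)v$ with output $r=-Ly$. The feedback $v=0$ gives only the eigenvalue zero, while $v=r$ gives a nonsingular matrix. Lemma 1 therefore provides stabilizing compensators
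$$\dot\xi_i=A_i\xi_i+B_ir_i,\qquad v_i=C_i\xi_i+D_ir_i .$$
By a small perturbation, we may assume that each $\begin{pmatrix}A_i&B_i\\C_i&D_i\end{pmatrix}$ is nonsingular.

Add a constant input $u$ to $r$. If $u\perp\mathbf 1$, the equilibrium is $y=L^\dagger u$, $\xi=0$, $v=0$. If $u=\mathbf 1$, the equilibrium has $v=g\mathbf 1$ for a scalar $g$, and $\mathbf 1^Tr=N$. Some $r_i$ is then nonzero, and nonsingularity forces $g\ne0$. Negating $L$ and all $B_i,D_i$ preserves the closed-loop matrix and negates $g$. So we may assume $g>0$.

Multiply all compensator matrices by $\sigma/g$, where $0<\sigma<1/b$. This only rescales time. The transfer matrix from $u$ to $\dot x$ becomes $\sigma\Gamma$, where $\Gamma(0)=J$ and $\|\Gamma\|$ does not depend on $\sigma$.

Next put $\theta=\sigma b$, and let agent $i$ add the momentum term $\sigma^{-1}(1-\theta)\varphi_\omega\dot x_i$ to the input of its compensator. This term is a proper filter of $x_i$, so the resulting $\psi_i$ is strictly proper. With $M=(1-\theta)\varphi_\omega\Gamma$, we have
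$$V=\sigma(I-M)^{-1}\Gamma=\sigma\Gamma+\sigma(I-M)^{-1}M\Gamma .$$

The matrix $(\Gamma(s)-J)/s$ is stable, and $\|s\varphi_\omega\|\le2\omega$. For fixed $\sigma$, both $M$ and $M\Gamma$ are therefore within $O(\omega)$ of $(1-\theta)\varphi_\omega J$, which has norm $1-\theta$. For small $\omega$, it follows that $V$ is stable and
$$V=\sigma\Gamma+\frac{1-\theta}{b}\,\varphi_{\theta\omega}J+O(\omega).$$
Choosing first $\sigma$ and then $\omega$ small gives the inequality in (12). Also $V(0)=\sigma J/\theta=J/b$.

The momentum term is a stable filter of $u$, and it vanishes in steady state when $u\perp\mathbf 1$. This proves the claims about $Y$. □

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix $\mathcal G,\mu,\rho,h$. For every sufficiently small $\varepsilon>0$, there is a state protocol of the form (11) with*
$$
\operatorname{err}(t)\le\varepsilon+2\exp\Big(-\frac{\varepsilon t}{50\kappa\chi h}\Big),\qquad t\ge0. \tag{13}
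$$
*Consequently, for all sufficiently small $s$,*
$$
\tfrac15\sqrt{\chi hs}\ \le\ \inf_{\text{state protocols}}\Phi(s)\ \le\ 20\sqrt{\kappa\chi hs}. \tag{14}
$$

**Proof.** Choose $L\in\mathcal L$ with $w(L)\|L^\dagger\|\le1.01\chi$. Apply Lemma 3 with
$$b=8h\,w(L),\qquad\iota=\frac1{24hN\,w(L)}.$$
Below, constants $C$ do not depend on $\gamma$, time, the costs or the schedule.

*Step 1: the delays.* Extend all signals by zero to negative times. Then $\hat z_{ij}(t)=x_j(t-d_{ij}(t))$ with $0\le d_{ij}\le2h$, where we take $d_{ij}=0$ for $t<0$. Put $u_i=-\gamma\nabla f_i(x_i)$ for $t\ge0$, and define
$$(\Delta v)_i(t)=\sum_{j\in\mathcal N_i}L_{ij}\int_{t-d_{ij}(t)}^tv_j(t')\,dt'.$$
Then $r=-Lx+u+\Delta\dot x$. With $y=(I-J)x$, this gives
$$\dot x=V(u+\Delta\dot x),\qquad y=Y(u+\Delta\dot x).$$

On bounded signals, $\|J\Delta\|\le2h\,w(L)$ and $\|\Delta\|\le2hN\,w(L)$. Hence (12) gives $\|V\Delta\|\le\frac14+\frac1{12}=\frac13$. The equation $a=\mathbf 1/b+V\Delta a$ therefore has a bounded solution $a:\mathbb R\to\mathbb R^N$, and
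$$
\frac1{2b}\le a_i(t)\le\frac3{2b}. \tag{15}
$$

*Step 2: freezing the input.* Consider the norms $\|v\|_t=\sup_{t'\le t}e^{-\nu(t-t')}\|v(t')\|$. The bounds for $\Delta$ and $J\Delta$ increase by at most $e^{2h\nu}$, and the gains of stable filters are continuous at $\nu=0$. Fix $\nu>0$, independently of the schedule, so that $V$ and $Y$ have finite gains and $V\Delta$ has gain at most $1/2$. Let
$$\eta(t)=e^{-\nu t}\|u(0)\|+\int_0^te^{-\nu(t-t')}\|\dot u(t')\|\,dt'.$$

Fix $t\ge0$. The constant signal $u(t)$ satisfies $\|u-u(t)\|_t\le\eta(t)$. Since $V(0)=J/b$, the signal $v=a(\cdot)\otimes\bar u(t)$ solves $v=V(u(t)+\Delta v)$. Subtracting gives $\|\dot x-v\|_t\le C\eta(t)$. Using also $Y(0)(I-J)=L^\dagger$, we obtain at each time
$$
\|\dot x-a\otimes\bar u\|\le C\eta,\qquad\|y-L^\dagger u\|\le C(\|\bar u\|+\eta). \tag{16}
$$

*Step 3: convergence.* Put $p=\|\bar x-x^*\|$ and $\beta=\gamma\mu\|L^\dagger\|$. Assumption 1 gives
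$$\|\bar u\|\le\gamma\rho(p+\|y\|),\qquad\|u\|\le\gamma\mu+\gamma\rho(p+\|y\|),\qquad\|\dot u\|\le\gamma\rho\|\dot x\|.$$
For small $\gamma$, (16) then yields
$$
\|y\|\le\beta+C(\gamma p+\gamma^2+\eta),\qquad
\dot\eta\le-\nu\eta+C\gamma(\gamma p+\gamma^2+\eta). \tag{17}
$$
The vector $-\bar u/\gamma$ is within $\rho\|y\|$ of $\frac1N\sum_i\nabla f_i(\bar x)$. By strong convexity, (16) and (17), we have almost everywhere
$$\dot p\le-\gamma\mu\bar a\,(p-\kappa\|y\|)+C\eta
\le-\gamma\mu\bar a\,(p-\kappa\beta)+C(\gamma^2p+\gamma^3+\eta).$$

Let $U=p+C_1\eta$ with a sufficiently large constant $C_1$. For small $\gamma$, the last inequality, (15) and (17) give
$$\dot U\le-\gamma\mu\bar a\,\big((1-C\gamma)U-\kappa\beta-C\gamma^2\big),\qquad U(0)\le1+C\gamma,$$
and $p+\|y\|\le(1+C\gamma)U+\beta+C\gamma^2$. Therefore
$$\operatorname{err}(t)\le(1+\kappa)\beta+C\gamma^2+(1+C\gamma)\exp\Big(-(1-C\gamma)\frac{\gamma\mu t}{2b}\Big).$$

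Choose $\gamma$ so that $\beta=\varepsilon/(3\kappa)$. Then $(1+\kappa)\beta\le2\varepsilon/3$ and
$$\frac{\gamma\mu}{2b}=\frac{\varepsilon}{48\kappa h\,w(L)\|L^\dagger\|}.$$
This proves (13) for small $\varepsilon$.

Integrating (13) gives $\Phi(s)\le\varepsilon+100\kappa\chi hs/\varepsilon$. The choice $\varepsilon=10\sqrt{\kappa\chi hs}$, together with Theorem 1, proves (14). □

### 3.3. The graph constant

Let $\bar D=N^{-2}\sum_{u,v}\operatorname{dist}(u,v)$, where distances ignore edge directions.

**Theorem 3.** *Every strongly connected digraph satisfies $\chi\ge\bar D$. Every connected bidirectional graph satisfies*
$$\chi\le8\min\{N,\ (1+\ln N)\bar D\}.$$

**Proof.** Let $L\in\mathcal L$, fix a vertex $u$, and put $\theta_i=\operatorname{dist}(u,i)$. The columns of $L$ sum to zero, so
$$|(\theta^TL)_j|=\Big|\sum_iL_{ij}(\theta_i-\theta_j)\Big|\le\sum_{i\ne j}|L_{ij}|.$$
With $e_u$ the $u$th unit vector, it follows that
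$$\frac1N\sum_v\operatorname{dist}(u,v)=|\theta^TLL^\dagger e_u|\le\sum_j|L^\dagger_{ju}|\sum_{i\ne j}|L_{ij}|.$$
Summing over $u$ gives $\bar D\le w(L)\|L^\dagger\|$.

For the upper bound, take a shortest-path tree whose root $o$ satisfies $\sum_v\operatorname{dist}(o,v)\le N\bar D$. Let $v'$ be the parent of $v$, and let $n_v$ be the size of the subtree rooted at $v$. Choose numbers $R(v)$ with $R(o)=0$ and $R(v)\ne R(v')$. Let $L$ be the symmetric Laplacian with weight $1/(R(v)-R(v'))$ on the edge $\{v,v'\}$.

Put $X_{uv}=R(u\wedge v)$, where $u\wedge v$ is the deepest common ancestor. The potential $Xe_v$ drives a unit flow along the path from $v$ to $o$, and no flow elsewhere. Thus $LXe_v=e_v-e_o$. It follows that $L\in\mathcal L$ and $L^\dagger=(I-J)X(I-J)$, so $\|L^\dagger\|\le4\|X\|$.

If $R(v)$ is the depth of $v$ modulo two, the weights are $\pm1$. Then $w(L)\le2$ and $\|X\|\le N$, which gives $\chi\le8N$.

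If instead $R(v)=(-1)^{\operatorname{depth}(v)}/n_v$ for $v\ne o$, the weight of $\{v,v'\}$ has modulus at most $n_v$. Hence
$$w(L)\le\frac2N\sum_{v\ne o}n_v=\frac2N\sum_v\operatorname{dist}(o,v)\le2\bar D .$$
Let $l_1<l_2<\cdots$ be the subtree sizes along the path from $u$ to $o$, and put $l_0=0$. Then
$$\sum_v|X_{uv}|\le\sum_k\frac{l_k-l_{k-1}}{l_k}\le1+\ln N,$$
which gives the other bound. □

### 3.4. Arbitrary messages

We now allow any protocol (2). It may transmit auxiliary variables and mix coordinates. Let $d_{\rm out}$ be the largest number of out-neighbors of an agent.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and*
$$
\sum_iq_i<m(N-1)\Big(1+\frac1{d_{\rm out}}\Big). \tag{18}
$$
*Then every protocol (2) satisfies $\Phi(s)\ge c_0\sqrt{hs}$ for $0<hs\le1$, where $c_0>0$ depends only on $N$ and $m$.*

**Proof.** In this proof norms are Euclidean, and constants $C$ depend only on $N$ and $m$. Apply Lemma 2. Since $\delta\ge hs/4$ and $\varepsilon\le3\Phi(s)$, it suffices to prove $\delta\le C\varepsilon^2$. We may assume that $\varepsilon$ is small.

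*Step 1: a point of small sensitivity.* Each entry of $H$ is rational in each $\zeta_{ij}$, of degree at most $1+\sum_lq_l\le2mN$. By (5), its total variation is at most $C\varepsilon$ on almost every segment of the cube parallel to an axis. By Fubini's theorem, there is a point where (4) is uniquely solvable, (5) holds, and
$$\Big\|\zeta_{ij}\frac{\partial H}{\partial\zeta_{ij}}\Big\|\le\Lambda:=C\varepsilon/\delta\qquad\text{for all links.}$$
Fix this point and absorb $\zeta$ into the block matrices $K$ and $P$.

*Step 2: the messages determine the data.* Let $Z_j$ be the $j$th block row of $Z$. Let the rows of $\hat Z_j$ form an orthonormal basis of its row space, and let $\hat Z$ stack the $\hat Z_j$. We claim that
$$
\|c\|\le C\Lambda\|\hat Zc\|\qquad\text{for all }c. \tag{19}
$$

Fix an agent $l$, and let $(Y_1,\dots,Y_N)$ be the $l$th block row of $P(I-K)^{-1}$. Put $S_{ij}=Y_iK_{ij}$ for $i\ne l$, and $S_{lj}=Y_lK_{lj}+P_{lj}$. The $l$th block row of $\zeta_{ij}\partial H/\partial\zeta_{ij}$ is $S_{ij}Z_j$. Hence $\|S_{ij}Z_jc\|\le\Lambda\|\hat Z_jc\|$.

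The definition of $Y$ gives $Y_i=\sum_kS_{ki}$. For $i\ne l$, (4) therefore yields
$$H_{li}c_i=Y_iF_ic_i=\sum_kS_{ki}Z_ic-\sum_jS_{ij}Z_jc .$$
Since $H_{li}=I_m/N+O(\varepsilon)$, we obtain $\|c_i\|\le C\Lambda\|\hat Zc\|$. Two choices of $l$ prove (19).

*Step 3: a special family of data.* Put $n=m(N-1)$. By (19), $\hat Z$ is injective on the $n$-dimensional space $\{c:\bar c=0\}$. Select $n$ rows whose determinant on this space has the largest modulus. By Cramer's rule, every row restricted to this space is a combination of the selected rows with coefficients in $[-1,1]$.

For $\theta\in\mathbb R^m$, subtract from $\mathbf 1\otimes\theta$ the zero-mean vector with the same values on the selected rows. The result $c(\theta)$ is linear in $\theta$, has mean $\theta$, and is annihilated by the selected rows. Moreover $\|\hat Zc(\theta)\|\le C\|\theta\|$, so (19) gives
$$
\|c(\theta)\|\le C\Lambda\|\theta\|. \tag{20}
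$$

*Step 4: gluing.* By (18), fewer than $n/d_{\rm out}$ rows are unselected. Thus the conditions
$$Z_jc(\theta_j)=Z_jc(\theta_i),\qquad(j,i)\in\mathcal E,$$
amount to fewer than $n$ linear equations in $\theta_1,\dots,\theta_N$. They have a solution with $\sum_i\theta_i=0$ and $\max_i\|\theta_i\|=1$.

Set $c_i=c(\theta_i)_i$, $z_i=Z_ic(\theta_i)$ and $x_i=(Hc(\theta_i))_i$. Agent $i$ sees exactly what it sees for the data $c(\theta_i)$. So these vectors solve (4), and $x=Hc$.

By (5) and (20), $x_i$ is within $C\varepsilon\Lambda$ of both $\theta_i$ and $\bar c$. Hence $\|\theta_i-\theta_j\|\le C\varepsilon\Lambda$ for all $i,j$. The normalization of the $\theta_i$ now gives $1\le C\varepsilon\Lambda\le C\varepsilon^2/\delta$. □

**Remark 2.** Condition (18) covers one $m$-vector per agent whenever no agent is heard by all the others. On a directed cycle, it covers every total length below $2m(N-1)$. Unlike Theorem 1, Theorem 4 does not identify the dependence on the graph.

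## 4. Examples

(1) *The protocol of [5].* Take positive balanced weights $a_{ij}$ and positive gains, with
$$
\dot x_i=-k\sum_ja_{ij}(\hat z_{ii}-\hat z_{ij})-w_i-\gamma\nabla f_i(x_i),\qquad
\dot w_i=\alpha\sum_ja_{ij}(\hat z_{ii}-\hat z_{ij}), \tag{21}
$$
where $z_i=x_i$. Let all agents sample at the multiples of $T$. Let the delays be constant and depend only on the sender, so that $\tau_l^i=\tau^i$ and $\tau_l^{ij}=\tau^j$. If they are not all equal, the set $\mathcal E'=\{(j,i)\in\mathcal E:\tau^j>\tau^i\}$ is nonempty. On these links the receiver loads the previous sample.

Balance and telescoping give
$$\sum_iw_i\big((l+1)T+\tau^i\big)=\alpha T\sum_{(j,i)\in\mathcal E'}a_{ij}\,x_j(lT).$$
If all $x_i$ tend to $x^\infty$, then $\dot w_i\to0$, and integrating (21) over a period shows that $w_i\to-\gamma\nabla f_i(x^\infty)$. Hence
$$\gamma\sum_i\nabla f_i(x^\infty)+\alpha T\Big(\sum_{(j,i)\in\mathcal E'}a_{ij}\Big)x^\infty=0 .$$
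So the agents cannot converge to $x^*$ unless $x^*=0$, however small $T$ and $\tau$ are. The common held sample in [5, Eq. (35)] is therefore essential to [5, Theorem 2].

(2) *Cycles.* For the directed cycle with unit weights, $w(L)=1$ and
$$L^\dagger_{ij}=\frac{N-1}{2N}-\frac{(i-j)\bmod N}{N}.$$
Thus $\|L^\dagger\|=\lfloor N^2/4\rfloor/N=\bar D$. By Theorem 3, $\chi=\lfloor N^2/4\rfloor/N$ for both the directed and the bidirectional cycle. Using one direction already attains the infimum in (1).

(3) *Paths.* For the bidirectional path, $\bar D=(N^2-1)/(3N)$, so $N/4\le\chi\le8N$. For fixed $\kappa$ and small $s$, the optimal error of state protocols has order $\sqrt{Nhs}$. It is attained with weights that alternate in sign.

Compare protocols in which all agents apply the same coordinatewise dynamics, of any order, to their gradient and to $\sum_ja_{ij}(\hat z_{ii}-\hat z_{ij})$, with $z_i=x_i$ and nonnegative balanced weights. This class contains (21) and decentralized gradient descent. Let $L_a$ be the Laplacian of the weights. In the proof of Theorem 1, $W$ at $\zeta=1$ is a combination of $I$ and $L_a$, so $L$ may be taken to be a multiple of $L_a$.

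On a path, balance makes $L_a$ symmetric. For $\theta_i=i-(N+1)/2$, the Rayleigh quotient gives
$$\|L_a^\dagger\|\ge\frac{\theta^T\theta}{\theta^TL_a\theta}=\frac{N^2-1}{6\,w(L_a)}.$$
Every such protocol therefore has $\Phi(s)\ge\frac15\sqrt{(N^2-1)hs/6}$ for small $s$. This exceeds the optimum by a factor of order $\sqrt N$.

## 5. Conclusion

When agents hold samples on their own clocks and delays depend on the link, no linear time-invariant state protocol retains exact exponential convergence. On every strongly connected digraph and for small $s$, the best discounted error lies between $\frac15\sqrt{\chi hs}$ and $20\sqrt{\kappa\chi hs}$. Messages satisfying (18) do not improve the exponent.

The range of $s$ in which the two bounds hold depends on the graph. We have not determined the optimal dependence on $\kappa$, and the settling times given by Corollary 1 and (13) differ by a factor $\log(1/\varepsilon)$. Time-varying protocols, nonlinear protocols and protocols with time stamps are outside the scope of the lower bounds.
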